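# Stability of time-delay systems with zero linear approximation: Exact robustness margins via Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local asymptotic stability is studied for time delay systems whose right-hand side is continuously differentiable and has zero linear approximation. Homogeneity is replaced by a regularity assumption on the derivative. For a positive constant delay, and for a delay varying in an interval $[h_0,h]$ with $h_0>0$, we find the exact stability radius with respect to $C^1$ perturbations of a prescribed order which leave the delay free system unchanged. It is the best constant in an angle condition for an ordinary Lyapunov function. For the class of systems sharing a given delay free system, this yields the exact worst-case delay margin and a necessary and sufficient condition of delay-independent stability. For homogeneous systems of degree greater than one, with a delay free field of class $C^2$ outside the origin, we also prove that a positive growth exponent of this field implies instability for every constant delay.

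## 1. Introduction

An equilibrium with zero linear approximation can be remarkably insensitive to delay. If the right-hand side is homogeneous of degree $\mu>1$ and the delay free system is asymptotically stable, then no bounded delay destroys local asymptotic stability (Aleksandrov & Zhabko, 2012, 2014). Related results hold for weighted homogeneous systems (Efimov et al., 2016) and for other structured classes (Aleksandrov, Hu, & Zhabko, 2014).

Two techniques are in use. One applies the Razumikhin theorem to a Lyapunov function of the delay free system, and the other builds a Krasovskii functional from that function (Zhabko & Alexandrova, 2021). Portilla et al. (2021) computed the estimates of the solutions given by both, and found that the function generally outperforms the functional. They suggested that delay independence might explain this.

These works give sufficient conditions for special classes. They leave open which property of the delay free system makes the delay harmless, and what happens when that property fails. It is also natural to ask whether an ordinary Lyapunov function loses anything at all. Necessary conditions for applying the Razumikhin method were obtained by Efimov & Aleksandrov (2024) in terms of input-to-state stability. Our concern is necessity for stability itself.

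We answer these questions for robust local stability, without assuming homogeneity. Let $F$ be the delay free field, let $B$ be the derivative of the right-hand side with respect to the delayed argument, and let $\ell(z)$, typically $|z|^{\mu-1}$, measure the size of the derivatives near the origin. Consider the inequality
$$
\nabla V(z)^T\bigl(I-\tau B(z)\bigr)F(z)<-m\tau\,\ell(z)\,|\nabla V(z)|\,|F(z)|
$$
at the two ends $\tau=h_0$ and $\tau=h$ of the delay interval. Our main result, Theorem 3, holds under Assumption 1 below. It states that, for $h_0>0$, the supremum of those $m$ for which a Lyapunov function $V$ satisfies this inequality *equals* the stability radius of the delay system. The radius refers to $C^1$ perturbations which do not change $F$ and have derivatives of order $\ell$. The delay need not be small, and the delay free system need not be stable. Corollary 1 identifies the fields $F$ for which the conclusion of the Aleksandrov–Zhabko theorem holds for every right-hand side of this order.

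For homogeneous systems with constant delay and $F\in C^2$ outside the origin, Theorem 5 adds a converse to the Aleksandrov–Zhabko theorem which involves no perturbations. It applies whenever a growth exponent of $F$ is nonzero. Earlier instability results use a suitable Lyapunov function (Zhabko & Alexandrova, 2021) or a growing ray solution (Kozlov & Furta, 2013). Theorem 5 needs neither.

Several ideas come from elsewhere. Angle conditions with a constant in place of $m\tau\ell(z)$ are standard for gradient-like systems (Absil et al., 2005; Bégout et al., 2015). Our reduction lemma is in the spirit of Ryabov's special solutions and of inertial manifolds (Driver, 1968; Chicone, 2003). The main work lies in necessity: a solution of a differential inclusion must be turned into an exact solution of a $C^1$ delay equation with an arbitrarily small loss in $m$. For this we prove a closing lemma, which borrows from Pugh (1967) the idea of choosing a return well separated from the rest of the orbit. The use of invariant measures in Theorem 5 follows the theory of transverse instability for systems without delay (Ashwin et al., 1996).

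Section 2 describes the class of systems and recalls the known results that we use. Section 3 contains the stability conditions and the estimates. Two examples are treated in Section 4, and the results are discussed in Section 5. Two technical lemmas are proved in the appendix.

**Notation:** The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, and $\|\varphi\|_h=\max_{s\in[-h,0]}|\varphi(s)|$. Balls are centred at the origin unless stated otherwise. The letter $C$ denotes positive constants which may change from line to line. A *Lyapunov function* is a function $V$ which is continuous near the origin, vanishes there, and is positive and $C^1$ elsewhere.

## 2. Previous results

We consider the system
$$
\dot x(t)=f\bigl(x(t),x(t-\tau(t))\bigr),\qquad x(t)\in\mathbb R^n, \tag{1}
$$
with initial function $\varphi\in C([-h,0],\mathbb R^n)$. The admissible delays are the measurable functions with values in $[h_0,h]$, where $0\le h_0\le h$ and $h>0$. The delay free system is
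$$
\dot z=F(z),\qquad F(z)=f(z,z). \tag{2}
$$
We call (1) *asymptotically stable* if for every $\epsilon>0$ there is $\Delta>0$ with the following property: for every admissible delay, each solution with $\|\varphi\|_h<\Delta$ satisfies $|x(t)|<\epsilon$ for $t\ge0$ and tends to zero. For $h_0=h$ this is the usual local notion for a constant delay.

### 2.1. Systems with zero linear approximation

A *gauge* is a positive function $\ell\in C^1(0,\infty)$ such that $\ell(0+)=0$ and $0\le r\ell'(r)\le\nu\ell(r)$ for some constant $\nu$. Thus $\ell(cr)\le c^\nu\ell(r)$ for $c\ge1$. We put $\ell(0)=0$, $\ell(z)=\ell(|z|)$ and $\ell(x,y)=\ell(\max\{|x|,|y|\})$. The main example is $\ell(r)=r^{\mu-1}$ with $\mu>1$. Denote
$$
B(z)=\frac{\partial f}{\partial y}(z,z).
$$

**Assumption 1.** The function $f$ is $C^1$ near the origin, $f(0,0)=0$, and
$$
|Df(x,y)|\le C\ell(x,y), \tag{3}
$$
$$
\frac1{\ell(z)}\left|\frac{\partial f}{\partial y}(x,y)-B(z)\right|\to0\quad\text{as}\quad |z|+\frac{|x-z|+|y-z|}{|z|}\to0. \tag{4}
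$$

The assumption holds with $\ell(r)=r^{\mu-1}$ if $f$ is a $C^1$ homogeneous function of degree $\mu>1$ plus a remainder whose derivative is $o(\ell)$. This covers all analytic systems with zero linear approximation. Moreover, every $C^1$ function with $f(0,0)=0$ and $Df(0,0)=0$ satisfies it for some gauge: take a concave gauge with $|Df|=o(\ell)$. It follows from (3) that $|DF(z)|\le C\ell(z)$ and $|F(z)|\le C\ell(z)|z|$.

Along with (1), we study the perturbed system
$$
\dot x(t)=(f+p)\bigl(x(t),x(t-\tau(t))\bigr),\qquad p\in\mathcal P(m). \tag{5}
$$
Here $\mathcal P(m)$ consists of the functions $p$ which, in some neighbourhood of the origin, are $C^1$ and satisfy
$$
p(z,z)=0,\qquad |Dp(x,y)|=O(\ell(x,y)),\qquad \left|\frac{\partial p}{\partial y}(x,y)\right|\le m\,\ell(x,y).
$$
These perturbations are invisible when the delay is zero. The *stability radius* of (1) is the supremum of those $m\ge0$ for which all systems (5) are asymptotically stable. Throughout, the supremum of the empty set is zero.

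### 2.2. A review of known stability results

**Theorem 1** (Aleksandrov & Zhabko, 2012, 2014; see Portilla et al., 2021, for the constants). *Let $f$ be $C^1$ and homogeneous of degree $\mu>1$, and let (2) be asymptotically stable. Then (1) is asymptotically stable for every constant delay. Moreover, there are $c_1,c_2>0$ such that, for small $\|\varphi\|_h$,*
$$
|x(t)|\le c_1\|\varphi\|_h\bigl(1+c_2\|\varphi\|_h^{\mu-1}t\bigr)^{-1/(\mu-1)},\qquad t\ge0. \tag{6}
$$

We also need a converse theorem for differential inclusions. Asymptotic stability of an inclusion refers to all of its solutions.

**Theorem 2** (Teel & Praly, 2000; see Clarke et al., 1998, for the global case). *Let $\mathcal F$ be upper semicontinuous near the origin, with nonempty compact convex values. If the origin is locally asymptotically stable for $\dot z\in\mathcal F(z)$, then there is a smooth Lyapunov function $V$ such that $\max_{w\in\mathcal F(z)}\nabla V(z)^Tw<0$ for all small $z\ne0$.*

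## 3. Exact stability conditions

### 3.1. General case

Assumption 1 is in force. Define
$$
G_\tau(z)=\bigl(I-\tau B(z)\bigr)F(z).
$$
Let $\theta\in[0,\infty]$ be the supremum of those $m\ge0$ for which some Lyapunov function satisfies
$$
\nabla V(z)^TG_\tau(z)<-m\tau\,\ell(z)\,|\nabla V(z)|\,|F(z)|,\qquad \tau\in\{h_0,h\}, \tag{7}
$$
for all small $z\ne0$. Both sides are affine in $\tau$, so (7) then holds for all $\tau\in[h_0,h]$. It says precisely that $V$ has a negative derivative in every direction allowed by the inclusion
$$
\dot z\in\mathcal F_m(z)=\bigl\{G_\tau(z)+w:\ \tau\in[h_0,h],\ |w|\le m\tau\ell(z)|F(z)|\bigr\}. \tag{8}
$$
The map $\mathcal F_m$ is continuous, with compact convex values. By Theorem 2 and Lyapunov's direct method, (7) has a solution $V$ if and only if (8) is asymptotically stable.

We first show that small solutions of (5) follow this inclusion. The *$r$-truncation* of (5) is obtained by projecting both arguments of $f+p$ onto the closed ball of radius $r$.

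**Lemma 1.** *Let $p\in\mathcal P(m)$ and $m'>m$, and let $r>0$ be sufficiently small. For every admissible delay and every solution $x$ of the $r$-truncation of (5), there is a locally absolutely continuous function $z$ such that*
$$
|x(t)-z(t)|\le\tfrac12\|\varphi\|_h\,e^{-t/(8h)},\qquad t\ge0, \tag{9}
$$
*and $\dot z(t)\in\mathcal F_{m'}(z(t))$ for almost all $t$ at which $|z(t)|\le r/2$.*

*Proof.* Truncate $F$ and $B$ in the same way. Let $L=O(\ell(r))$ be a bound for $|B|$ and a Lipschitz constant of the truncated right-hand side for the norm $\max\{|x|,|y|\}$. Then $\varepsilon=Lh\to0$ as $r\to0$, and we assume $\varepsilon\le1/32$. By Gronwall's inequality, $|\dot x|$ and $|F(x)|$ do not exceed $2L\|\varphi\|_h$ on $[0,h]$.

Put $a(t)=|F(x(t))|$ and, for $t\ge h$,
$$
S(t)=\int_{t-h}^t|\dot x(s)|\,ds,\qquad v(t)=\int_{t-h}^t\Bigl(2-\frac{t-s}h\Bigr)|\dot x(s)|\,ds.
$$
We have $S\le v\le2S$, $v(h)\le4\varepsilon\|\varphi\|_h$ and $|\dot x-F(x)|\le LS$. Hence
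$$
\dot v\le2|\dot x|-\frac Sh\le2a-\frac v{4h},\qquad |\dot a|\le L(a+Lv).
$$
Consequently,
$$
\frac d{dt}(v-16ha)\le\frac52a-\frac{15}{64h}v\le-\frac1{5h}(v-16ha).
$$
Let $t_*\in[h,\infty]$ be the first time at which $v\le16ha$. By the last inequality, $v\le16ha$ for all $t\ge t_*$. Put $T=t_*+h$.

On $[h,t_*)$ we have $a<v/(16h)$, so $\dot v\le-v/(8h)$ and $|\dot x|\le v/(8h)$. For $t\ge t_*$ we have
$$
|\dot x-F(x)|\le16\varepsilon a,\qquad|\dot a|\le2La. \tag{10}
$$
Combining the bounds on $[0,h]$, $[h,t_*)$ and $[t_*,T)$, we obtain
$$
|\dot x(t)|+a(t)\le CL\|\varphi\|_h\,e^{-t/(8h)},\qquad0\le t<T, \tag{11}
$$
with an absolute constant $C$. If $T=\infty$, then $x$ converges to a zero of $F$. We let $z$ be this constant, and (9) follows by integrating (11), provided that $\varepsilon$ is small.

Let $T<\infty$. For $t\ge T$, set $z=x$. It follows from (10) that $|\dot x(s)-F(x(t))|\le20\varepsilon a(t)$ for $s\in[t-h,t]$. Thus $x=x(t)$ and $y=x(t-\tau)$, where $\tau=\tau(t)$, satisfy
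$$
|y-x+\tau F(x)|\le20\varepsilon\tau|F(x)|,\qquad|y-x|\le2\varepsilon|x|.
$$
If $|x|\le r/2$, the truncation is inactive. Then (3), (4) and the definition of $\mathcal P(m)$ give
$$
|f(x,y)-G_\tau(x)|\le o(1)\,\tau\ell(x)|F(x)|,\qquad|p(x,y)|\le(m+o(1))\,\tau\ell(x)|F(x)|,
$$
uniformly as $r\to0$. Hence $\dot z\in\mathcal F_{m'}(z)$.

On $[0,T]$, let $z$ be any solution of $\dot z=G_h(z)$ with $z(T)=x(T)$. Then $|\dot z|\le2|F(z)|$. Since $2L\le1/(8h)$,
$$
|F(z(t))|\le a(T)e^{2L(T-t)}\le CL\|\varphi\|_h\,e^{-t/(8h)}.
$$
Integrating $|\dot x|+|\dot z|$ from $t$ to $T$ yields $|x(t)-z(t)|\le C\varepsilon\|\varphi\|_he^{-t/(8h)}$. This is (9) for small $r$. ∎

The opposite passage is harder. A solution of (8) may come arbitrarily close to itself with different values of $w$, and no perturbation with a controlled derivative can reproduce this. The next lemma provides solutions which keep away from themselves.

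**Lemma 2.** *Let $h_0>0$ and $0\le m_0<m_2$, and let $F(z)\ne0$ for small $z\ne0$. Suppose that (8) with $m=m_0$ is not asymptotically stable. Then there are constants $c,C>0$ and a family of pairs $(z,\tau)$ of $C^\infty$ functions, with $z(t)\ne0$ and $\tau(t)\in[h_0,h]$, such that*
$$
|\dot z-G_\tau(z)|\le m_2\tau\ell(z)|F(z)|,\qquad|\ddot z|\le C\ell(z)|F(z)|,\qquad|\dot\tau|\le C, \tag{12}
$$
$$
|z(t)-z(t')|\ge c\,|F(z(t))|\min\{1,|t-t'|\}. \tag{13}
$$
*The family is of one of two types:*

*(I) a sequence of periodic pairs $(z_j,\tau_j)$ with $\max|z_{j+1}|\le\frac12\min|z_j|$, where $|t-t'|$ in (13) is the distance modulo the period;*

*(II) a single pair defined on $(-\infty,0]$, with $z(t)\to0$ as $t\to-\infty$.*

We may discard finitely many pairs in case (I), or a final time interval in case (II). This places the family in an arbitrarily small ball without changing $c$ and $C$. We call this *shrinking* the family, and write $o(1)$ for quantities which tend to zero uniformly under shrinking. By (12), each of $|z|$, $\ell(z)$ and $|F(z)|$ changes by a factor $1+o(1)$ over a time interval of bounded length.

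**Lemma 3.** *Let a sufficiently shrunk family from Lemma 2 be given. Along each of its curves, let $g(t)\in\mathbb R^n$ be a $C^1$ function, with the period of the curve in case (I), such that*
$$
|g|\le m_3|F(z)|,\qquad|\dot g|\le C|F(z)|,
$$
*with common constants. Then, for every $m>m_3$, there is a $C^1$ map $\hat g$ on a punctured ball containing the curves such that $D\hat g$ is bounded, $|\hat g|\le m|F|$, and $\hat g(z(t))=g(t)$. In case (II), the last equality is asserted for $t\le-1$.*

Both lemmas are proved in the appendix. We can now establish the main result.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $0\le m<\theta$, then (5) is asymptotically stable for every $p\in\mathcal P(m)$.*

*(b) If $h_0>0$ and $m>\theta$, then (5) is not asymptotically stable for some $p\in\mathcal P(m)$. More precisely, for this $p$ and suitable smooth admissible delays, there are either arbitrarily small nonzero periodic solutions, possibly constant, or a nonzero solution tending to zero as $t\to-\infty$.*

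*In particular, if $h_0>0$, the stability radius of (1) equals $\theta$.*

*Proof.* (a) Take $m'\in(m,\theta)$ and a function $V$ satisfying (7) with $m'$. Choose $r$ so small that this inequality holds for $0<|z|\le r$ and Lemma 1 applies. Given $r_1\in(0,r/2]$, choose $\Delta\in(0,r_1/2)$ such that
$$
\max_{|z|\le2\Delta}V(z)<\min_{|z|=r_1}V(z).
$$
If $\|\varphi\|_h<\Delta$, the function $z$ of Lemma 1 satisfies $|z(0)|<2\Delta$. By (7), it stays in the ball of radius $r_1$ and tends to zero. By (9), $|x(t)|<2r_1\le r$ and $x(t)\to0$. The truncation is therefore never active, and $x$ is the solution of (5).

(b) If $F$ has nonzero roots arbitrarily close to the origin, they are constant solutions, and we take $p=0$. Otherwise, fix $\theta<m_0<m_2<m_3<m$. By Theorem 2, inclusion (8) with $m_0$ is not asymptotically stable. Take the family of Lemma 2, and define along its curves
$$
e(t)=\dot z(t)-f\bigl(z(t),z(t-\tau(t))\bigr),\qquad b(t)=\frac{|z(t)-z(t-\tau(t))|}{|F(z(t))|}.
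$$
Both functions are $C^1$. We shall construct $p$ which equals the residual $e$ along the curves.

By (12), $z(t-\tau)-z(t)=-\tau F+O(\ell|F|)$, where $F$ and $\ell$ are evaluated at $z(t)$. Using (3), (4), (12) and $\tau\ge h_0>0$, we get
$$
|e|\le(m_2+o(1))\tau\ell|F|,\qquad|\dot e|\le C\ell|F|,\qquad b=\tau+o(1),\qquad|\dot b|\le C.
$$
Choose $\epsilon\in(0,1/4)$ with $m_2<(1-2\epsilon)m_3$. Let $\psi$ be a $C^1$ function on $[0,\infty)$ with $0\le\psi'\le1$, which vanishes near zero, equals $s-\epsilon h_0$ for $s\in[h_0/2,2h]$, and is constant for $s\ge3h$. After shrinking the family, $\psi(b)\ge(1-2\epsilon)\tau$, and
$$
g(t)=\frac{e(t)}{\ell(z(t))\,\psi(b(t))}
$$
satisfies $|g|\le m_3|F|$ and $|\dot g|\le C|F|$. Let $\hat g$ be given by Lemma 3, and put
$$
p(x,y)=\ell(x)\,\hat g(x)\,\psi\!\left(\frac{|x-y|}{|F(x)|}\right),\qquad p(0,y)=0.
$$
Clearly $p(z,z)=0$. For $x\ne0$ the function $p$ is $C^1$, and
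$$
\left|\frac{\partial p}{\partial y}\right|\le\ell(x)\frac{|\hat g(x)|}{|F(x)|}\le m\ell(x).
$$
The function $\psi$ is bounded, and $|x-y|\le3h|F(x)|$ wherever $\psi'\ne0$. Therefore
$$
\left|\frac{\partial p}{\partial x}\right|\le C\ell(x)\left(\frac{|\hat g|}{|x|}+|D\hat g|+\frac{|\hat g|}{|F|}\bigl(1+|DF|\bigr)\right)\le C\ell(x).
$$
Also $p(x,y)=o(|x|)$ uniformly in $y$. Hence $p$ is $C^1$ across $x=0$, and $p\in\mathcal P(m)$.

By construction, $p(z(t),z(t-\tau(t)))=e(t)$. Each curve of the family is thus an exact solution of (5) with its own delay, for $t\le-1$ in case (II). In case (I), these periodic solutions exclude attractivity. In case (II), time shifts of the solution exclude stability. ∎

Next, suppose that only the delay free system is known. Let $F$ be $C^1$ with $F(0)=0$ and $|DF|=O(\ell)$. Denote by $\Theta(F)$ the supremum of those $K\ge0$ for which some Lyapunov function satisfies
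$$
\nabla V(z)^TF(z)<-K\ell(z)\,|\nabla V(z)|\,|F(z)|\quad\text{for small }z\ne0. \tag{14}
$$
Let $\mathcal C(F,m)$ be the class of all $C^1$ functions $f$ which, near the origin, satisfy (3), $f(z,z)=F(z)$ and $|\partial f/\partial y|\le m\ell(x,y)$. Condition (4) is not required of them.

**Corollary 1.** *Let $m>0$.*

*(a) If $h<\Theta(F)/m$, then every system (1) with $f\in\mathcal C(F,m)$ is asymptotically stable for measurable delays with values in $[0,h]$.*

*(b) If $h>\Theta(F)/m$, then some system of this class is not asymptotically stable for the constant delay $h$.*

*Thus all systems of the class are asymptotically stable for all constant delays if and only if $\Theta(F)=\infty$.*

*Proof.* Apply Theorem 3 to the nominal right-hand side $F(x)$. Then $B=0$, the class consists of the functions $F(x)+p(x,y)$ with $p\in\mathcal P(m)$, and $\theta=\Theta(F)/h$ for any $h_0$. Take $h_0=0$ in (a) and $h_0=h$ in (b). ∎

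The same function $V$ gives an estimate of the response.

**Theorem 4.** *Let Assumption 1 hold, let $p\in\mathcal P(m)$, and let $V$ satisfy (7) with some $m_*>m$ in place of $m$. Suppose that, near the origin,*
$$
V(z)\ge k_0|z|^\gamma,\qquad\nabla V(z)^TG_\tau(z)\le-\mathrm w\,V(z)^{1+\sigma},\quad\tau\in\{h_0,h\},
$$
*where $k_0,\gamma,\mathrm w,\sigma>0$. Then for every $c\in(0,1-m/m_*)$ there is $\Delta>0$ such that the solutions of (5) with $\|\varphi\|_h<\Delta$ satisfy*
$$
|x(t)|\le\Bigl(\frac{v_0}{k_0}\Bigr)^{1/\gamma}\bigl(1+c\,\mathrm w\sigma v_0^\sigma t\bigr)^{-1/(\gamma\sigma)}+\tfrac12\|\varphi\|_he^{-t/(8h)},\qquad t\ge0,
$$
*where $v_0=\max\{V(z):|z|\le2\|\varphi\|_h\}$.*

*Proof.* Repeat the proof of Theorem 3(a) with $m'=(1-c)m_*$. Along $z$ we have
$$
\frac{dV}{dt}\le\Bigl(1-\frac{m'}{m_*}\Bigr)\nabla V^TG_\tau\le-c\,\mathrm wV^{1+\sigma},\qquad V(z(0))\le v_0.
$$
It remains to integrate and apply (9). ∎

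**Remark 1.** An asymptotically stable homogeneous field $F$ of degree $\mu>1$ has a homogeneous Lyapunov function (Rosier, 1992). The cosine of the angle between $F$ and $-\nabla V$ is then bounded below by a positive constant, so $\Theta(F)=\infty$. Corollary 1 therefore contains the stability statement of Theorem 1. Theorem 4, applied to the nominal right-hand side $F(x)$ with $\gamma$ the degree of $V$ and $\sigma=(\mu-1)/\gamma$, recovers an estimate of the form (6).

### 3.2. Homogeneous case

Let $f$ be $C^1$ and homogeneous of degree $\mu>1$, and let the delay be constant. Put $\nu=\mu-1$. The field $X(z)=F(z)/|z|^\nu$ is homogeneous of degree one and has the same orbits as $F$. Denote its flow by $\Phi_s$, and define the growth exponent
$$
\beta=\lim_{s\to\infty}\frac1s\ln\max_{|z|=1}|\Phi_s(z)|.
$$
The limit exists by submultiplicativity. It is negative if and only if $\max_{|z|=1}|\Phi_s(z)|<1$ for some $s>0$, that is, if and only if (2) is asymptotically stable. So Theorem 1 covers the case $\beta<0$.

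**Theorem 5.** *Suppose in addition that $F$ is $C^2$ outside the origin. If $\beta>0$, then for every constant delay $h>0$ system (1) has a nonzero solution tending to zero as $t\to-\infty$. In particular, its trivial solution is unstable.*

*Proof.* The flow $\Phi_s$ induces a flow $\xi(s)$ on the unit sphere, and $(\ln|z|)'=g(\xi)$ with $g(\xi)=\xi^TF(\xi)$. Take time averages along the orbits attaining the maximum in the definition of $\beta$. A weak limit is an invariant probability measure for which $g$ has mean $\beta$. By ergodic decomposition, there is an ergodic measure for which $g$ has a mean $\beta_1>0$.

We apply to this measure the theorems of Birkhoff and Oseledets, the latter in the form asserting Lyapunov regularity almost everywhere (Barreira & Pesin, 2002). They provide a solution $\bar z(s)=|\bar z(s)|\xi(s)$ of $z'=X(z)$ with two properties as $s\to-\infty$. First, $|\bar z(s)|=e^{\beta_1s+o(|s|)}$. Second, the linear system with the bounded matrix
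$$
A(s)=DX(\xi(s))-g(\xi(s))I
$$
has a fundamental matrix whose columns $u_i$, and the rows $u_i^*$ of whose inverse, satisfy
$$
|u_i(s)|=e^{\lambda_is+o(|s|)},\qquad|u_i^*(s)|=e^{-\lambda_is+o(|s|)}.
$$

Fix $\kappa\in(0,\nu\beta_1/2)$, so that $|\bar z(s)|^\nu\le Ce^{2\kappa s}$ for $s\le0$. For $S<0$ and a continuous function $q$ on $(-\infty,S]$ with $q=O(e^{2\kappa s})$, put
$$
(\mathcal Kq)(s)=\sum_{\lambda_i<2\kappa}u_i(s)\int_{-\infty}^su_i^*q\,ds'-\sum_{\lambda_i\ge2\kappa}u_i(s)\int_s^Su_i^*q\,ds'.
$$
This function solves $u'=Au+q$. We estimate it using $|u_i|\le Ce^{(\lambda_i-\epsilon)s}$ and $|u_i^*|\le Ce^{(-\lambda_i-\epsilon)s}$, where $0<\epsilon<\kappa/4$ is smaller than every positive number among the $2\kappa-\lambda_i$. This gives
$$
|q(s)|\le e^{2\kappa s}\ \text{ for all }s\le S\quad\Longrightarrow\quad|\mathcal Kq(s)|+|(\mathcal Kq)'(s)|\le Ce^{3\kappa s/2}, \tag{15}
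$$
with $C$ independent of $S$.

Take $-S$ large. Let $\mathcal U$ be the set of functions $u:(-\infty,S]\to\mathbb R^n$ with $|u(s)|\le e^{\kappa s}$ and Lipschitz constant at most one. It is convex and compact in the uniform norm. For $u\in\mathcal U$, set $z=\bar z+|\bar z|u$, and define $\hat s<s$ by
$$
\int_{\hat s}^s|z(s')|^{-\nu}ds'=h.
$$
We have $|\bar z|/2\le|z|\le2|\bar z|$ and $|z'|\le C|\bar z|$, and $|\bar z|$ changes by a bounded factor on unit intervals. Hence $s-\hat s\le C|\bar z(s)|^\nu$ and $|z(\hat s)-z(s)|\le C|\bar z(s)|^{1+\nu}$.

In the time $s$ given by $ds=|z|^\nu dt$, system (1) takes the form $u'=Au+q[u]$, where
$$
q[u]=X(\xi+u)-X(\xi)-DX(\xi)u+\frac{f(z(s),z(\hat s))-F(z(s))}{|z(s)|^\nu\,|\bar z(s)|}.
$$
Since $X$ is $C^2$ outside the origin and $Df$ is homogeneous of degree $\nu$,
$$
|q[u]|\le C\bigl(|u|^2+|\bar z|^\nu\bigr)\le Ce^{2\kappa s}.
$$
By (15), the map $u\mapsto\mathcal Kq[u]$ sends $\mathcal U$ into itself when $-S$ is large. It is continuous by dominated convergence and compactness of $\mathcal U$. Schauder's theorem gives a fixed point. The corresponding $z$ is a nonzero solution of (1). As $s\to-\infty$, it tends to zero and $t\to-\infty$. ∎

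**Remark 2.** Under the assumptions of this subsection and the $C^2$ condition, the delay can change stability only when $\beta=0$. This case is exceptional: adding $c|x|^{\mu-1}x$ to $f$ replaces $\beta$ by $\beta+c$, so it occurs for exactly one value of $c$. Theorem 3 applies to it as well. For $\ell(r)=r^{\mu-1}$, rescaling $z$ in (7) shows that $\theta$ does not depend on the constant delay $h>0$.

## 4. Illustrative examples

### 4.1. Example 1

Let $J$ be the rotation of the plane by $\pi/2$, let $h_0>0$, and consider
$$
f(x,y)=|x|^2J\bigl(x+b(x-y)\bigr)-a|x|^4x,\qquad\ell(r)=r^2,
$$
with $a,b\in\mathbb R$. Here $B(z)=-b|z|^2J$, and
$$
|F(z)|=|z|^3\sqrt{1+a^2|z|^4},\qquad z^TG_\tau(z)=-(a+b\tau)|z|^6.
$$
The function $V=|z|^2$ satisfies (7) if $m\tau<a+b\tau$ at both ends of the delay interval. If $m\tau>a+b\tau$ at one end, an outward radial choice of $w$ makes (8) unstable. Hence
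$$
\theta=\max\Bigl\{0,\ b+\min\Bigl\{\frac a{h_0},\frac ah\Bigr\}\Bigr\}.
$$

For $a>0$, the choice $b=0$ gives $\Theta(F)=a$. The delay free system is asymptotically stable and the linear approximation is zero, yet the worst-case delay margin is finite and equals $a/m$. For $a<0<b$, the delay free system is unstable, but (1) is asymptotically stable whenever $h_0>|a|/b$.

For $a=0$, the system is homogeneous of degree three with $\beta=0$. Take $b\ne0$, a constant delay $h$ and a small nonzero constant initial function. Lemma 1 with $p=0$ and $0<m'<|b|$ gives $z(0)\ne0$ and
$$
\Bigl|\frac{d|z|}{dt}+bh|z|^5\Bigr|\le m'h|z|^5
$$
while $z$ is small. The system is therefore unstable for $b<0$. For $b>0$ it is asymptotically stable, and these solutions decay exactly at the rate $t^{-1/4}$. Thus both outcomes occur at $\beta=0$, and a stable homogeneous delay system need not satisfy (6), which would give $t^{-1/2}$.

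### 4.2. Example 2

Let $F=-\nabla U$, where $U$ is a $C^2$ Lyapunov function with $|D^2U|=O(\ell)$ and the origin is an isolated critical point. With $V=U$, inequality (14) holds for every $K$, so $\Theta(F)=\infty$. Take, for instance,
$$
U(z)=z_1^2z_2^2+z_1^8+z_2^{10},\qquad\ell(r)=r^2.
$$
For any positive weights of $z_1$ and $z_2$, the first weighted homogeneous approximation of $F$ vanishes on the coordinate axes. Results which require an asymptotically stable approximation of this kind do not apply.

Nevertheless, by Corollary 1, every polynomial $f$ without terms of degree below three and with $f(z,z)=F(z)$ gives an asymptotically stable system for all bounded measurable delays. Moreover, $z^T\nabla U\ge4U$ and $U\ge k_0|z|^{10}$ near the origin, whence $|\nabla U|^2\ge\mathrm wU^{9/5}$ for some $\mathrm w>0$. Theorem 4 with $\gamma=10$ and $\sigma=4/5$ yields $|x(t)|=O(t^{-1/8})$. This is the exact rate of the delay free system on the $z_2$-axis.

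## 5. Discussion

The above results lead to the following observations.

- Homogeneity enters Theorem 1 through the angle between $F$ and the level surfaces of a Lyapunov function. It keeps this angle away from zero. For the class $\mathcal C(F,m)$, what is needed is only that the angle can be made larger than any given multiple of $\ell(z)$.
- As far as the stability radius is concerned, a Lyapunov function loses nothing. Under Assumption 1 and for $h_0>0$, no functional can certify a value larger than $\theta$. This complements the comparison of Portilla et al. (2021), and it holds whether or not stability is delay independent.
- Lemma 1 combines the two classical techniques. The quantity $v$ is a functional of Krasovskii type, and $v\le16h|F|$ is a condition of Razumikhin type. Both concern the speed of the solution, so no homogeneous bounds on $V$ or its derivatives are required.
- For the class $\mathcal C(F,m)$, time-varying and constant delays have the same worst-case margin.

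The results have limits. They are local, and we do not estimate the attraction region. The boundary case $m=\theta$ is not decided, so a particular system with $\theta=0$ may be asymptotically stable, although for $h_0>0$ not robustly. Apart from Corollary 1, necessity is proved only for $h_0>0$. The destabilising perturbation is $C^1$, and need not be polynomial or homogeneous. Weighted homogeneous systems with a nonzero linear part lie outside our setting.

Finally, the formula for $\theta$ is variational, and a general algorithm cannot be expected. For a homogeneous polynomial field, $\Theta(F)$ is infinite or zero according as $F$ is asymptotically stable or not, and this property is undecidable (Shevchenko et al., 2026).

## 6. Conclusion

For systems with zero linear approximation which satisfy Assumption 1, and for delays bounded away from zero, the local stability radius is given exactly by an angle condition on a Lyapunov function. This determines the worst-case delay margin associated with a delay free system, and shows when that margin is infinite. For homogeneous systems with constant delay and a delay free field of class $C^2$ outside the origin, the sign of one exponent decides stability whenever this exponent is nonzero.

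## Appendix

**Proof of Lemma 2.** Fix $m_1\in(m_0,m_2)$. We first construct Lipschitz solutions of (8) with $m=m_1$ which satisfy (13), and then smooth them.

*Step 1: backward solutions.* We claim that every small closed ball contains a nowhere vanishing solution of (8), with $m=m_0$, defined on $(-\infty,0]$. Note that small solutions satisfy $|\dot z|\le C|z|$.

If the inclusion is unstable, there are solutions which start arbitrarily close to zero and first reach a given small sphere at times $t_k\to\infty$. If it is stable but not attractive, every ball contains a forward solution for which $|z(t_k)|$ is bounded away from zero along some $t_k\to\infty$. In either case, shift $t_k$ to zero and apply the Arzelà–Ascoli theorem. The limit solves (8), because $\mathcal F_{m_0}$ is continuous with compact convex values. It is nonzero at $t=0$, and hence everywhere.

*Step 2: change of time.* Let $\Omega$ be a small punctured ball on which $F\ne0$. By (3) and the definition of a gauge, $F/\ell$ has a bounded derivative on $\Omega$. Choose $K$ so that $X=F/(K\ell)$, with $X(0)=0$, has Lipschitz constant at most one. In the time $s$ given by $ds=K\ell(z)\,dt$, the inclusion reads
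$$
z'\in X(z)+E(z),\qquad E(z)=\bigl\{-\tau B(z)X(z)+w:\ \tau\in[h_0,h],\ |w|\le m_0\tau\ell(z)|X(z)|\bigr\}. \tag{16}
$$
Choose $M>0$ so that every vector of $E(z)$ has norm at most
$$
\rho(z)=M|F(z)|=MK\ell(z)|X(z)|.
$$
Fix $\epsilon\in(0,1/10)$ with $2\epsilon MK\le(m_1-m_0)h_0$. Then any curve satisfying
$$
\operatorname{dist}\bigl(z'-X(z),E(z)\bigr)\le2\epsilon\rho(z) \tag{17}
$$
solves (8) with $m=m_1$ in the time $t$.

Put $\kappa=\epsilon/100$. Choose $\delta\in(0,\kappa]$ and reduce $\Omega$ so that $\rho\le|X|/8$, the Lipschitz constant of $\rho$ is at most one, and, for $\xi,\zeta\in\Omega$,
$$
|\zeta-\xi|\le10\delta|X(\xi)|\quad\Longrightarrow\quad e^{-\kappa}\le\frac{\rho(\zeta)}{\rho(\xi)}\le e^\kappa,\quad d_H\bigl(E(\zeta),E(\xi)\bigr)\le\kappa\rho(\xi). \tag{18}
$$
Here $d_H$ is the Hausdorff distance. This choice is possible by (3) and (4), since the premise implies $|\zeta-\xi|\le10\delta|\xi|$ and $|X(\zeta)-X(\xi)|\le10\delta|X(\xi)|$.

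A curve satisfying (17) obeys $|z'-X(z)|\le2\rho(z)\le|X(z)|/4$. By Gronwall's inequality, $|z'(b)-X(z(a))|\le|X(z(a))|/2$ for $|a-b|\le1/10$. Therefore
$$
\tfrac12|a-b|\,|X(z(a))|\le|z(a)-z(b)|\le\tfrac32|a-b|\,|X(z(a))|,\qquad|a-b|\le\tfrac1{10}. \tag{19}
$$
Also $|z'|\le2|z|$. Hence a nonzero curve stays away from the origin on a bounded interval of $s$, and such an interval corresponds to a bounded interval of $t$. The solutions of Step 1 are thus defined for all $s\le0$.

*Step 3: closing a return.* Put $\eta=\epsilon\delta$. A *return* is a solution of (16) in $\Omega$, on an interval $[a,b]$ with $b-a\ge\delta$, such that
$$
|z(a)-z(b)|\le\eta\max\{\rho(z(a)),\rho(z(b))\}.
$$
By (19) and $\rho\le|X|/8$, every return has duration greater than $1/10$.

Consider a return lying in a ball of less than half the radius of $\Omega$. Among its subarcs which are returns, choose one of minimal duration $P$, and parametrise it by $[0,P]$. By minimality and continuity,
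$$
|z(a)-z(b)|\ge\eta\max\{\rho(z(a)),\rho(z(b))\}\qquad\text{for }a,b\in[0,P],\ |a-b|\ge\delta. \tag{20}
$$
Let $d=z(P)-z(0)$ and $\rho_0=\max\{\rho(z(0)),\rho(z(P))\}$, so that $|d|\le\eta\rho_0$. Let $N$ be the closed ball with centre $z(0)$ and radius $10\delta|X(z(0))|$. Applying (18) at the endpoint where $\rho_0$ is attained, we get $\rho_0\le e^\kappa\rho(z(0))$. Hence $\eta\rho_0\le\delta|X(z(0))|$. By (18) again, on $N$ we have $e^{-2\kappa}\rho_0\le\rho\le e^\kappa\rho_0$, and any two values of $E$ are within distance $2\kappa\rho_0$.

Define the closed curve
$$
y(s)=z(s)+\max\{0,1-s/\delta\}\,d,\qquad s\in[0,P],
$$
and extend it periodically. For $s\in[0,\delta]$, both $z(s)$ and $y(s)$ lie in $N$, and
$$
\operatorname{dist}\bigl(y'-X(y),E(y)\bigr)\le\frac{|d|}\delta+|d|+2\kappa\rho_0\le(\epsilon+\eta+2\kappa)\rho_0\le2\epsilon\rho(y).
$$
Thus $y$ satisfies (17). We claim that
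$$
|y(a)-y(b)|\ge\frac{\epsilon\eta}{20}\max\{\rho(y(a)),\rho(y(b))\} \tag{21}
$$
whenever the distance between $a$ and $b$ modulo $P$ is at least $3\delta$.

If $a,b\in[\delta,P]$, this follows from (20). Otherwise, we may assume that $a\in[0,\delta)$ and $3\delta\le b-a\le P-3\delta$, so that $y(b)=z(b)$. There are two cases.

If $a\ge\eta/10$, then $a/\delta\ge\epsilon/10$, and (20) gives
$$
|y(a)-z(b)|\ge\eta\rho_0\bigl(e^{-2\kappa}-1+a/\delta\bigr)\ge0.08\,\epsilon\eta\rho_0.
$$

If $a<\eta/10$, consider $D(s)=|y(s)-z(b-a+s)|$ on $[0,a]$. By (20),
$$
D(0)=|z(P)-z(b-a)|\ge0.9\,\eta\rho_0.
$$
Whenever $D\le\eta\rho_0$, both points lie in $N$, and $|D'|\le D+3e^\kappa\rho_0\le4\rho_0$. Hence $D(a)\ge0.9\,\eta\rho_0-4\rho_0a\ge\eta\rho_0/2$.

In both cases $|y(a)-y(b)|\ge0.08\,\epsilon\eta\rho_0$. The maximum in (21) is at most $e^\kappa\rho_0+|y(a)-y(b)|$, so (21) follows.

*Step 4: the alternative.* Suppose that every ball contains a return. Step 3 then gives arbitrarily small closed curves which avoid the origin. We select a sequence of them with $\max|z_{j+1}|\le\frac14\min|z_j|$.

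Otherwise, some ball contains no return. Take a backward solution from Step 1 in this ball. It satisfies (20), and hence (21), on $(-\infty,0]$. It tends to zero as $s\to-\infty$, since a nonzero limit point would produce a return.

In both cases, we go back to the time $t$ and verify (13). If two points are at least $3\delta$ apart in the time $s$, modulo the period where relevant, use (21) and $\rho=M|F|$. If they are closer, then $\ell\ge2^{-\nu}\ell(z(t))$ on the short arc between them, and (19) gives
$$
|z(t)-z(t')|\ge2^{-\nu-1}|F(z(t))|\,|t-t'|.
$$
The resulting constant $c$ is the same for all curves.

*Step 5: smoothing.* Along each curve, choose a measurable $\tau(t)\in[h_0,h]$, periodic if the curve is, such that
$$
|\dot z-G_\tau(z)|\le m_1\tau\ell(z)|F(z)|.
$$
For instance, take the smallest such value. Let $k$ be a smooth probability density supported in $[0,\lambda]$, where $0<\lambda\le1$. Put $\hat z=k*z$ and $\hat\tau=k*\tau$. These functions are smooth, $\hat\tau\in[h_0,h]$, and $\dot{\hat\tau}$ is bounded by a constant depending only on $k$ and $h$.

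Below, $F$ and $\ell$ without an argument are evaluated at $\hat z(t)$. For $u\in[t-\lambda,t]$ we have
$$
|z(u)-\hat z(t)|\le C\lambda|F|,\qquad|F(z(u))-F|\le C\lambda\ell|F|,
$$
with $C$ independent of $\lambda$. By (3) and (4), the values of $BF$ and of $\ell|F|$ at $z(u)$ and at $\hat z(t)$ differ by $o(1)\ell|F|$ under shrinking. Averaging gives
$$
|\dot{\hat z}-G_{\hat\tau}(\hat z)|\le\bigl(m_1\hat\tau+C\lambda+o(1)\bigr)\ell|F|.
$$
For small $\lambda$ and after shrinking, this is the first inequality in (12). The second follows from
$$
\ddot{\hat z}(t)=\int k'(u)\bigl(\dot z(t-u)-F\bigr)\,du,
$$
since the expression in brackets is $O(\ell|F|)$.

For $|t-t'|\ge1$, inequality (13) persists with a smaller constant if $\lambda$ is small compared with $c$, because $|\hat z-z|\le C\lambda|F|$. For $|t-t'|\le1$, it follows from $\dot{\hat z}(t')=F+o(1)|F|$. Finally, $|\hat z|/|z|=1+o(1)$, so the smoothed family is of type (I) or (II). ∎

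**Proof of Lemma 3.** Let $\Gamma$ be the union of the curves, and let $\Omega$ be a punctured ball containing $\Gamma$ on which $F\ne0$. By (12), (13) and the description of the two types, $\Gamma$ is a smooth embedded curve, possibly disconnected, which is closed in $\Omega$. It has an endpoint only in case (II). We regard $g$ as a function on $\Gamma$.

This function is Lipschitz. Indeed, for two points of one curve,
$$
|g(t)-g(t')|\le C\max\{|F(z(t))|,|F(z(t'))|\}\min\{1,|t-t'|\}\le C|z(t)-z(t')|
$$
by (13). For points $\xi,\zeta$ of different curves, one of the norms is at least twice the other, so
$$
|g(\xi)-g(\zeta)|\le C(|\xi|+|\zeta|)\le3C|\xi-\zeta|.
$$
Extend each component of $g$ to a Lipschitz function on the ball. Then project $g(x)$ onto the closed ball of radius $m_3|F(x)|$. The result, still denoted by $g$, is Lipschitz, is unchanged on $\Gamma$, and satisfies $|g|\le m_3|F|$.

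It remains to smooth $g$ without changing it on $\Gamma_0$, where $\Gamma_0=\Gamma$ in case (I) and $\Gamma_0=z((-\infty,-1])$ in case (II). Near a point of $\Omega\setminus\Gamma_0$, use a mollification $g_\omega$ at scale $\omega$, on a neighbourhood disjoint from $\Gamma_0$. Near a point of $\Gamma_0$, take smooth coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ in which $\Gamma=\{\zeta=0\}$. We may assume that the derivatives of the coordinate change and of its inverse have norm at most two. In these coordinates, use
$$
\chi(\zeta/\omega)\,g(\xi,0)+\bigl(1-\chi(\zeta/\omega)\bigr)g_\omega(\xi,\zeta),
$$
where $\chi$ is a fixed smooth cut-off function supported in the unit ball, with $\chi(0)=1$. This function is $C^1$ and equals $g$ on $\Gamma$. Since $|g(\xi,0)-g_\omega(\xi,\zeta)|\le C\omega$ for $|\zeta|\le\omega$, it differs from $g$ by at most $C\omega$. For the same reason, its derivative is bounded independently of $\omega$ and of the point.

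Glue these local approximations $g_i$ by a locally finite smooth partition of unity $\{\phi_i\}$ with compact supports in $\Omega$, and put $\hat g=\sum_i\phi_ig_i$. Then $\hat g=g$ on $\Gamma_0$, and
$$
D\hat g=\sum_i\phi_iDg_i+\sum_i(g_i-g)\nabla\phi_i^T.
$$
Choose the scales $\omega_i$ so small that $|g_i-g|\,|\nabla\phi_i|\le2^{-i}$ and $|g_i-g|\le(m-m_3)|F|$ on the support of $\phi_i$. Then $D\hat g$ is bounded and $|\hat g|\le m|F|$. ∎
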